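\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ve}{\varepsilon}
\newcommand{\rbar}{\bar{r}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{A Short Proof of the Energy-Delay Tradeoff in a Load-Balanced Router}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews and Zhang bounded the tail of the end-to-end delay in a
Load-Balanced Router that saves energy by switching off part of its
middle stage. Their derivation splits a double sum into six cases and
treats two correlated events as independent.

We give a short proof with no approximation, using Kingman's
inequality and one geometric series. The setting is theirs:
independent uniform routing, FIFO links with utilization below one,
and rate-constrained traffic that does not depend on the routing
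choices. Our bound is explicit in the burst size, and its prefactor
does not grow with the size of the router. For smooth traffic and
delays of at least one time slot we recover their theorem in a
stronger form, with time measured in the rescaled slots of their
derivation. We also show that this choice of time unit is necessary.
\end{abstract}

\section{Introduction}

A {\em Load-Balanced Router}~\cite{ChangLJ02,Keslassy03} sends every
packet through an intermediate node. If that node is chosen at random,
as in Valiant's scheme~\cite{Valiant82}, the internal links are evenly
loaded and no central scheduler is needed. The design can also save
energy, since some intermediate nodes can be switched off when traffic
is light. The price is longer queues at the nodes that stay on.
Andrews and Zhang~\cite{AZ} quantified this price. Their main theorem
is an exponential tail bound on end-to-end delay in terms of the
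number of active nodes. In this paper we give a simpler proof of it.

\subsection{Motivation for Revisiting the Delay Analysis}

The first hop of a packet is easy to analyze. The difficulty is at the
second hop, where the traffic has already been delayed and reordered
by many input queues. In~\cite{AZ} this is handled by a union bound
over the input, the delay at that input, and the start of a busy
period. A Chernoff bound is applied to each term, and the result is
summed separately over six ranges. The formulas change when either
speedup crosses 2, and the case of a second speedup above 2 is
omitted.

The calculation also multiplies the probabilities of two dependent
events. Andrews and Zhang point this out and propose a corrected
expression, but do not evaluate it. We know of no other proof of their
theorem. The same obstacle appears in recent work on random packet
spraying, where upstream queueing is neglected in the analysis of
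downstream links~\cite{Ofan}.

We show that the dependence disappears if the union bound is taken
over {\em packets}. A single exponential moment then covers all the
cases.

\subsection{Model and Definition}

The router has $n$ inputs, $n$ outputs and $m$ middle nodes. Of the
latter, $m'$ are active, and by definition this costs power $w(m')$.
Input $i$ is joined to middle node $j$ by a link $ij$ of rate
$\alpha/m$, and node $j$ is joined to output $k$ by a link $jk$ of
rate $\beta/m$. Packets have unit size, so the two transmissions take
time $m/\alpha$ and $m/\beta$. Each link has its own unbounded FIFO
buffer and never idles while a packet waits. Each packet picks an
active node uniformly and independently. Its {\em end-to-end delay}
$D$ is the time from its arrival at the input until it reaches the
output, including both transmissions.

The router starts empty, and the arrivals are fixed before the random
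choices are made. We write $t_u$ for the time at which packet $u$
arrives at the router. We order packets by this time, breaking ties in
a fixed way, and call earlier packets {\em older}. Buffers use the
same order to break ties.

By a {\em port} we mean an input or an output. We assume that, for
each port, every closed time interval of length $L$ contains the
arrival times of at most
\begin{equation}
1+\sigma+\rbar L \label{eq:traffic}
\end{equation}
packets that use the port. Here $\rbar>0$ bounds the rate and
$\sigma\ge0$ bounds the bursts. Summing the per-flow constraints
of~\cite{AZ} over a port gives a constraint of this form. The traffic
is {\em smooth} if $\sigma=0$. A {\em slot} is $1/\rbar$ time units,
so smooth traffic can bring one packet to each port in every slot.

Finally, we put
\[
c=\frac{\min\{\alpha,\beta\}}{m},\quad
\gamma=\frac{cm'}{\rbar},\quad
\rho=\frac1\gamma,\quad
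\kappa=\frac{c\sigma}{\rbar}.
\]
Thus $c$ is the link rate in the slower mesh, $\gamma$ is its
effective speedup and $\rho$ bounds its utilization. We assume
$\gamma>1$ throughout. The bound of~\cite{AZ} needs this too, since
its sums diverge otherwise.

\subsection{Results}

\begin{itemize}
\item
In Sections~\ref{s:input} to~\ref{s:e2e} we prove that in this model
every packet satisfies
\[
\Pr[D\ge d]\le\frac{4}{(1-\rho)^2}\;\rho^{\,cd/2-1-2\kappa}.
\]
This is one instance of a bound with a free parameter
(Theorem~\ref{t:main}).

\item
In Section~\ref{s:az} we choose the parameter differently and obtain
the main theorem of~\cite{AZ}, for smooth traffic and delays of at
least one slot (Theorem~\ref{t:az}). In fact, the {\em square} of
their single-stage bound, taken at the slower mesh, already bounds the
end-to-end tail. Their formula must be read with $d$ counted in slots.
We show that it can fail in the unscaled time unit.

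\item
In Section~\ref{s:num} we evaluate the tradeoff for an example
from~\cite{AZ}.
\end{itemize}

\section{Overview of Delay Analysis}

\subsection{Relationship with Earlier Techniques}

We keep two ideas from~\cite{AZ}. One is to allow half of the delay
for each stage. The other is to look at the oldest packet in a busy
period of the middle stage. Tracing a late packet back through the
packets that held it up is also the idea behind the delay sequences of
Aleliunas~\cite{Aleliunas82} and Upfal~\cite{Upfal84}.

Our bound at the input is Kingman's~\cite{Kingman64,Kingman70}.
Summing exponential moments as a geometric series is standard in
stochastic network calculus~\cite{Chang94,Fidler06}, and
Bouillard~\cite{Bouillard} combines it with a martingale bound at one
server of a tandem. Ciucu and Mehri~\cite{CiucuM} extend Kingman's
method to the nested random walks that describe queues in tandem.
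These two papers treat a line of servers with stochastic arrivals.
In our problem $n$ queues merge into one, and the arrivals are
arbitrary subject to~(\ref{eq:traffic}). Our contribution is to
arrange the argument of~\cite{AZ} so that the standard tools apply to
it exactly.

\subsection{Our Approach}

\paragraph{Bound the wait at the input}
The wait of a packet $u$ at its input is at most the maximum of a
random walk, up to the burst term. The steps of this walk are the
routing choices of packets {\em older} than $u$.

\paragraph{Find a witness at the middle stage}
If a packet is late, consider the oldest packet $u$ in its busy period
on the second link. The wait of $u$ at its input and the number of
other packets in the busy period must together be large. Those other
packets are all {\em younger} than $u$.

\paragraph{Sum over the witness}
For a fixed $u$, the choices of older packets and of younger packets
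are independent. Their exponential bounds therefore multiply, and the
sum over $u$ is geometric. There is no sum over inputs or over input
delays.

\section{Analytical Bounds on Delay}

We need one classical inequality, which we include with Kingman's
inductive proof~\cite{Kingman70}.

\begin{lemma}[Kingman]\label{l:kingman}
Let $\theta>0$, and let $\xi_1,\dots,\xi_N$ be independent with
$\E[e^{\theta\xi_\ell}]\le1$ for all $\ell$. Then for every real $y$,
\[
\Pr\Big[\max_{0\le\ell\le N}(\xi_1+\dots+\xi_\ell)\ge y\Big]
\le e^{-\theta y}.
\]
\end{lemma}
\begin{proof}
This is trivial if $y\le0$ or $N=0$. Otherwise only sums with
$\ell\ge1$ can reach $y$. Conditioning on $\xi_1$ and using induction
on $N$ gives the bound $\E[e^{-\theta(y-\xi_1)}]\le e^{-\theta y}$.
\end{proof}

Fix any $\theta>0$ such that
\[
h=\gamma\theta-(e^\theta-1)>0.
\]
Fix a packet $p$ with output $k$, and shift time so that $t_p=0$. By
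symmetry we may condition on the node $j$ that $p$ picks. For each
packet $v$, let $X_v$ indicate that $v$ picks $j$, and put
$\xi_v=X_v-\gamma/m'$. These variables are independent, and $X_p=1$.
For $v\ne p$,
\begin{equation}
\E[e^{\theta\xi_v}]
=\Big(1+\frac{e^\theta-1}{m'}\Big)e^{-\gamma\theta/m'}
\le e^{-h/m'}. \label{eq:step}
\end{equation}
For $p$ itself, $e^{\theta\xi_p}\le e^\theta e^{-h/m'}$, because
$h\le\gamma\theta$.

We use~(\ref{eq:traffic}) in the following form. If $\ell+1$ packets
that share a port arrive in a closed interval of length $L$, then
\begin{equation}
\gamma\ell/m'\le cL+\kappa. \label{eq:spacing}
\end{equation}

\subsection{Input stage analysis}\label{s:input}

For a packet $u$ with input $i$, let $W_u\ge0$ be the time that link
$ij$ still needs, at time $t_u$, to finish the packets older than $u$.
If $u$ picks $j$, it reaches $j$ at time $t_u+W_u+m/\alpha$. Note that
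{\em $W_u$ depends only on the $X_v$ with $v$ older than $u$.}

\begin{lemma}\label{l:input}
If $u=p$ or $u$ is older than $p$, then for every real $y$,
\[
\Pr[cW_u\ge y]\le e^{\theta(\kappa-y)}.
\]
\end{lemma}
\begin{proof}
Let $v_1,v_2,\dots$ be the packets of input $i$ that are older than
$u$, youngest first. None of them is $p$. If $W_u>0$, let $v_\ell$ be
the packet that started the current busy period of link $ij$. Since
$m/\alpha\le1/c$, we get from~(\ref{eq:spacing}) that
\begin{align*}
cW_u&\le X_{v_1}+\dots+X_{v_\ell}-c(t_u-t_{v_\ell})\\
&\le\xi_{v_1}+\dots+\xi_{v_\ell}+\kappa.
\end{align*}
If $W_u=0$, the last bound holds with $\ell=0$. Now apply
Lemma~\ref{l:kingman}, using~(\ref{eq:step}).
\end{proof}

\subsection{Middle stage analysis}

Fix $\tau\ge0$. Let $u_0,u_1,\dots$ be all the packets for output $k$
that arrive at the router by time $\tau$, youngest first. This list is
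not random. It contains $p$, say as $u_s$. Put
$S_\ell=\xi_{u_0}+\dots+\xi_{u_{\ell-1}}$, with $S_0=0$.

\begin{lemma}\label{l:witness}
If $W_p\le\tau$ and $p$ has delay $D\ge2\tau+2/c$, then for some
$\ell\ge s$,
\begin{equation}
X_{u_\ell}=1\quad\mbox{and}\quad
cW_{u_\ell}\ge c\tau-\kappa-S_\ell. \label{eq:witness}
\end{equation}
\end{lemma}
\begin{proof}
Consider the busy period of link $jk$ in which $p$ is sent. Let $B$ be
the set of packets sent in it, up to and including $p$. By FIFO, each
$v\in B$ reaches $j$ no later than $p$. Hence $t_v+W_v\le W_p\le\tau$,
and $v$ is on the list.

Let $u=u_\ell$ be the oldest packet in $B$. Then $\ell\ge s$ and
$X_u=1$. By~(\ref{eq:spacing}), applied to the interval $[t_u,\tau]$,
\begin{align*}
|B|&\le1+X_{u_0}+\dots+X_{u_{\ell-1}}\\
&\le1+S_\ell+c(\tau-t_u)+\kappa.
\end{align*}
The busy period has begun by the time $u$ reaches $j$, which is at
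most $t_u+W_u+1/c$. Sending $B$ takes time at most $|B|/c$. Therefore
\begin{align*}
2c\tau+2\le cD&\le ct_u+cW_u+1+|B|\\
&\le cW_u+S_\ell+c\tau+\kappa+2. \qedhere
\end{align*}
\end{proof}

\subsection{End-to-end delay}\label{s:e2e}

\begin{theorem}\label{t:main}
Suppose that the traffic satisfies~(\ref{eq:traffic}) and that
$\gamma>1$. For every packet, every $d\ge0$ and every $\theta>0$ with
$h=\gamma\theta-(e^\theta-1)>0$,
\begin{equation}
\Pr[D\ge d]\le\Big(2+\frac{e^\theta}{h}\Big)
e^{-\theta(cd/2-1-2\kappa)}. \label{eq:main}
\end{equation}
In particular,
\begin{equation}
\Pr[D\ge d]\le\frac{4}{(1-\rho)^2}\;\rho^{\,cd/2-1-2\kappa}.
\label{eq:closed}
\end{equation}
\end{theorem}
\begin{proof}
Put $\tau=d/2-1/c$ and $\Delta=e^{\theta(2\kappa-c\tau)}$. We may
assume $\tau\ge0$, since otherwise the right side of~(\ref{eq:main})
exceeds 1. Lemma~\ref{l:input} gives $\Pr[W_p>\tau]\le\Delta$. By
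Lemma~\ref{l:witness}, it remains to add the probabilities
of~(\ref{eq:witness}) over $\ell\ge s$.

For fixed $\ell$, the pair $(X_{u_\ell},S_\ell)$ depends only on the
choices of $u_\ell$ and of younger packets. It is therefore
independent of $W_{u_\ell}$. Conditioning on this pair and applying
Lemma~\ref{l:input}, we see that~(\ref{eq:witness}) has probability at
most
\[
\Delta\cdot\E\big[X_{u_\ell}\,e^{\theta S_\ell}\big].
\]
For $\ell=s$ the expectation is at most 1, by~(\ref{eq:step}). For
$\ell>s$ we have $\E[X_{u_\ell}]=1/m'$, and one of the $\ell$ terms of
$S_\ell$ is $\xi_p$. The expectation is then at most
$e^\theta e^{-h\ell/m'}/m'$. Since
$\sum_{\ell\ge1}e^{-h\ell/m'}\le m'/h$, the total is at most
$\Delta(1+1+e^\theta/h)$. This proves~(\ref{eq:main}).

For~(\ref{eq:closed}) take $\theta=\ln\gamma$. Then
$h/e^\theta=-\ln\rho-(1-\rho)\ge(1-\rho)^2/2$.
\end{proof}

\subsection{Recovering the tradeoff of Andrews and Zhang}\label{s:az}

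The probabilistic argument is now complete. What remains is to
compare~(\ref{eq:main}) with the formulas of~\cite{AZ}. These are
written for smooth traffic, in terms of the effective speedups
\[
a=\frac{\alpha m'}{m\rbar},\qquad b=\frac{\beta m'}{m\rbar},
\]
whose minimum is $\gamma$. For $x>0$ let $K(x)=1/(1-e^{-x/(3m')})$, so
that $K(x)\ge\max\{1,3m'/x\}$. Their input-stage function is
\[
f_{m',a}(q)=K(a-1)\,e^{-q/3}
+K\big((a-1)^2\big)\,e^{-\frac{(a-1)^2q}{3(2-a)}},
\]
where the second term is present only if $a<2$.

Their middle-stage function $g_{m',b}$ is much longer. All that we
need to know about it is that
\begin{equation}
g_{m',b}(q)\ge f_{m',b}(q)\qquad(q\ge0). \label{eq:gf}
\end{equation}
Indeed, for $b\le2$ it is a sum of nonnegative terms. The first two
are $K(b-1)e^{-q/3}$ and $K((b-1)^2)e^{-(b-1)^2q/3}$, each multiplied
by $n$ and by two further values of $K$. These dominate the terms of
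$f_{m',b}$. For $b>2$ no closed form is printed. However, $g$ is
defined by bounding a sum over input delays from above, and the term
for delay zero is already $nf_{m',a}(0)f_{m',b}(q)\ge f_{m',b}(q)$.

The main theorem of~\cite{AZ} is inequality~(\ref{eq:az}) below.

\begin{theorem}\label{t:az}
Run the router with $m'$ active nodes, and hence with power $w(m')$.
Suppose that the traffic is smooth and that $a,b>1$. Let $d\ge1$; if
$\gamma\le2m'$, any $d\ge0$ is allowed. Put $q=cd/(2\rbar)$. Then the
probability $P$ that a given packet has a delay of at least $d$ slots
satisfies $P\le f_{m',\gamma}(q)^2$. Consequently, for any $g$
satisfying~(\ref{eq:gf}),
\begin{equation}
P\le f_{m',a}\Big(\frac{d\alpha}{2m\rbar}\Big)
+g_{m',b}\Big(\frac{d\beta}{2m\rbar}\Big). \label{eq:az}
\end{equation}
\end{theorem}
\begin{proof}
Write $F=f_{m',\gamma}(q)$ and $\ve=\gamma-1$. One of the two terms
in~(\ref{eq:az}) is at least $F$, and $\min\{1,F^2\}\le F$. So it is
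enough to prove $P\le F^2$.

Suppose that $\gamma\le m'$, so that $m'\ge2$ and $\ve\le m'-1$. Take
$\theta=\min\{2/3,\,9\ve/8\}$. Then
\[
F\ge(3m'/\ve)\,e^{-\theta q/2}.
\]
If $\theta=2/3$, this follows from the first term of $f$. Otherwise
$\ve<3/5$, and it follows from the second term, because
$\ve^2/(3(1-\ve))\le\ve/2\le\theta/2$.

Since $\theta\le2/3$, we have $e^\theta<2$ and
$e^\theta-1-\theta\le2\theta^2/3$. Hence
$h\ge\ve\theta-2\theta^2/3\ge\ve\theta/4$. Also
$\ve/\theta\le3(m'-1)/2$. Now~(\ref{eq:main}), applied to the delay
$d/\rbar$, gives
\[
Pe^{\theta q}\le4+\frac{16}{\ve\theta}
\le\frac{4(m'-1)^2+24(m'-1)}{\ve^2}
\le\Big(\frac{3m'}{\ve}\Big)^2,
\]
and so $P\le F^2$.

If $\gamma>m'$, there is no queueing at all. Packets that share a port
arrive at least $1/\rbar>1/c$ apart. So none waits at the input, all
are shifted by the same time $m/\alpha$, and none waits at the middle
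stage. Thus $D=m/\alpha+m/\beta\le2/c$, and $P=0$ unless $q\le1$. If
$q\le1$ then $\gamma\le2m'$, either by hypothesis or because
$\gamma d=2m'q$ and $d\ge1$. In that case $F\ge\frac32e^{-1/3}>1$.
\end{proof}

All $d\ge0$ are covered when $b\le2$, which is the range in
which~\cite{AZ} prints $g$. In the one excluded case, $d<1$ and
$\gamma>2m'$, the last paragraph of the proof gives $D$ exactly.

\subsection{Remarks on the statement}

\paragraph{The unit of time}
In~\cite{AZ}, formula~(\ref{eq:az}) is reached by rescaling time by
$\rbar$, and $d$ is not converted back. This makes no difference when
$\rbar=1$. In general $d$ has to be counted in slots. To see this, fix
$n$ and $m'$, and take $\alpha=\beta=2$, $\rbar=m'/m$ and $d=m$. Every
packet spends $m$ unscaled time units in transmission. But $a=b=2$,
and both arguments in~(\ref{eq:az}) equal $m/m'$, so the right side
tends to 0 as $m$ grows. For $d$ in unscaled units, the correct
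arguments are $d\alpha/(2m)$ and $d\beta/(2m)$.

\paragraph{Packets and paths}
The event in~\cite{AZ} can also be read as follows: at a fixed time
$t$, some packet on a fixed path $ijk$ has been in the router for time
$d$ or more. Our bounds cover this event too. Let $p$ be the youngest
packet from $i$ to $k$ that arrives by time $t-d$, and reroute it
through $j$. By FIFO, this does not affect the older packets on the
path, and $p$ leaves after them. So the event implies that $D\ge d$
after rerouting. The rerouted system has exactly the conditional
distribution that we analyzed.

\paragraph{Bursts}
For $\sigma>0$, \cite{AZ} explains how to redo the sums but does not
state the outcome, and we make no comparison. In Theorem~\ref{t:main},
bursts add $4\sigma/\rbar$ to the delay guarantee.

\section{Numerical Results}\label{s:num}

We take the example of~\cite{AZ} with $n=20$, $m=80$, link rate
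$c=1/20$, and smooth traffic with $\rbar=1$. Table~\ref{tab:num} shows
the smallest integer $d$ for which~(\ref{eq:closed}) is at most
$10^{-6}$. It also shows the same quantity for the first term
of~(\ref{eq:az}) alone. The entries are evaluations of the two
formulas, not simulations. The plots in~\cite{AZ} concern queue sizes
and use a sharper Chernoff bound, so they are not part of this
comparison.

\begin{table}[h]
\caption{Delay guaranteed with probability $1-10^{-6}$.}
\label{tab:num}
\centering
\begin{tabular}{l|rrrrr}
Active nodes $m'$ & 40 & 50 & 60 & 70 & 80\\ \hline
Bound (\ref{eq:closed}) & 998 & 749 & 624 & 547 & 496\\
First term of (\ref{eq:az}) & 2233 & 2212 & 2199 & 2191 & 2185
\end{tabular}
\end{table}

Bound~(\ref{eq:closed}) can also be solved for the number of active
nodes. Suppose that we want $\Pr[D\ge d]\le\eta$, and that
$y=cd/2-1-2\kappa$ is positive. Since $y$ does not depend on $m'$, it
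suffices to spend power $w(m')$ with
\[
m'=\Big\lceil\frac{\rbar}{c}\,
\max\big\{2,\,(16/\eta)^{1/y}\big\}\Big\rceil,
\]
provided that this number is at most $m$.

\section{Conclusion}

We have derived the energy-delay tradeoff of Andrews and Zhang from
one observation. The oldest packet of a middle-stage busy period waits
only for older packets at its input, while the rest of that busy
period consists of younger packets. Once the packet is fixed, the two
stages are controlled by independent routing choices.

We have not tried to find the best decay rate. The proof divides the
delay evenly between the stages and treats both meshes as if they ran
at the slower rate. It would be interesting to determine the exact
worst-case rate as a function of both speedups.

\end{document}
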